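# A Short Pathwise Proof of the Loss Bound for Distance-Weighted Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Boban, and Dressler bounded the loss of an asynchronous federated learning scheme whose aggregation weights depend on model distances and on the number of local steps. We give a shorter, self-contained proof under their assumptions. The loss is smooth, convex, and satisfies the Polyak-Łojasiewicz inequality. Gradients and gradient errors are bounded on a convex model space containing the iterates, and the learning rate is small. The proof follows a single run and uses smoothness once. It needs no expectations, no summation of local errors, and no auxiliary geometric progression. It also improves the factor $1+L$ in the staleness term to $1$, where $L$ is the smoothness constant.

**Index Terms**—Asynchronous federated learning, aggregation weight, staleness, Polyak-Łojasiewicz inequality, convergence analysis

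## 1 Introduction

In asynchronous federated learning (FL), a server mixes each client model into the global model as soon as it arrives. Clients differ in speed and link quality, so their models start from different past versions of the global model and receive different amounts of training. Wu, Boban, and Dressler [1] proposed an aggregation weight that accounts for both effects. Their main theoretical result, Inequalities (3) and (4) of [1], bounds the loss after any number of aggregations, with no limit on staleness.

Their derivation sums the gradient errors over local steps, propagates expectations through the aggregation, applies smoothness a second time to the stale model, and builds a geometric progression to dominate the permitted errors. We keep their order of analysis, client first and server second, and show that all four devices can be removed.

Under the assumptions of [1], restated in Section 4.1, this paper contributes the following:

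1) We prove both inequalities by a shorter argument, with no term larger than in [1].
2) We obtain them for every run. This covers weights that depend on the sampled batches, which [1] moves outside expectations as if they were constants.
3) As a supplement, we bound the limiting excess loss by the gradient noise level, provided that local step counts are bounded and every old model eventually goes out of use.

Section 2 reviews earlier work and Section 3 describes the iteration. Section 4 contains the entire proof of the main result. Section 5 compares it with the original and discusses its scope, and Section 6 concludes.

## 2 Related Work

### 2.1 Aggregation Weights for Stale Updates

Xie et al. [2] introduced the mixing update studied here, with weights that may decay with the age of an update. Wang et al. [3] measured staleness through the Euclidean distance between global models. Both analyses assume a bound on their measure of staleness. The weight rule of [1] instead caps the error that each stale update can introduce. That rule, and the way it enters the server recursion, are due to [1]. We know of no other proof of the resulting bound.

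### 2.2 Proofs of Convergence

Linear convergence of gradient descent under the Polyak-Łojasiewicz (PL) inequality goes back to Polyak [4]; see also Karimi et al. [5]. Stonyakin et al. [6, Section 2.1] treat bounded deterministic gradient errors, and Ajalloeian and Stich [7] treat biased stochastic gradients. Our client estimate is this standard calculation, centered at its fixed point and proved in full.

Nguyen et al. [8] and Karimi et al. [9] point out that globally bounded gradients conflict with strong convexity and with the PL inequality, respectively. We therefore keep the model space explicit. The limit argument in Appendix A adapts the classical treatment of totally asynchronous iterations [10], [11, Lemma 3.2] to variable weights.

## 3 System Design

### 3.1 Learning Objective

The model space is a convex set $\mathcal X\subseteq\mathbb R^n$ containing all global and local models of the run. The global loss $F$ and the client losses $f^i$ are differentiable on a neighborhood of $\mathcal X$, and $\mathbf x_*$ minimizes $F$ on $\mathcal X$. The excess loss is

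$$\Delta(\mathbf x)=F(\mathbf x)-F(\mathbf x_*)\ge 0.$$

### 3.2 System Components

**Client.** The model $\mathbf y_j$ used in aggregation $j\ge0$ is trained from a global model $\mathbf x_{\tau_j}$, where $0\le\tau_j\le j$. The client takes $h_j\ge1$ steps $\mathbf x\leftarrow\mathbf x-\gamma\mathbf g$, where $\mathbf g$ is a mini-batch gradient of its loss at $\mathbf x$. The client, $\tau_j$, and $h_j$ may be chosen in any way, which includes the flexible uploading strategy of [1].

**Server.** Fix $a>0$, $b<0$, $c\in\mathbb R$, and $0<\alpha_{max}\le1$. With the notation of Table 1, the server computes

$$\mathbf x_{j+1}=(1-\alpha_j)\mathbf x_j+\alpha_j\mathbf y_j,\qquad \alpha_j=\min\Big\{\alpha_{max},\ \frac{q_j}{\rho_jd_j^2}\Big\},\tag{1}$$

with $\alpha_j=\alpha_{max}$ when $d_j=0$. As in the analysis in [1, Section 4.3], this rule applies at every aggregation. It guarantees $\alpha_j\rho_jd_j^2\le q_j$.

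TABLE 1: Notation. The constants $\mu,\phi,\sigma$ are introduced in Section 4.1.

| Notation | Meaning |
|---|---|
| $d_j=\lVert\mathbf x_j-\mathbf x_{\tau_j}\rVert$ | distance to the stale model |
| $q_j=\exp(ae^{bj}+c)$ | permitted staleness error |
| $\rho_j=(1-\gamma\mu)^{h_j}$ | contraction factor of local training |
| $\theta_j=1-\alpha_j+\alpha_j\rho_j$ | contraction factor of aggregation |
| $\nu=(\phi+\sigma)^2/(2\mu)$ | noise level |

## 4 Convergence Analysis

### 4.1 Assumptions of Function Properties

The assumptions and their numbering follow [1]. They hold for all $\mathbf x,\mathbf y\in\mathcal X$ and every client $i$.

**Assumption 4.1.** (Smoothness) For some $L>0$, $F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2$.

**Assumption 4.2.** (Convexity) $F$ is convex on $\mathcal X$.

**Assumption 4.3.** (Sampling error) Every mini-batch gradient $\mathbf g$ of client $i$ at $\mathbf x$ satisfies $\|\mathbf g-\nabla f^i(\mathbf x)\|\le\sigma$.

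**Assumption 4.4.** (Data imbalance) $\|\nabla F(\mathbf x)-\nabla f^i(\mathbf x)\|\le\phi$.

**Assumption 4.5.** (Bounded gradient) $\|\nabla F(\mathbf x)\|\le G$.

**Assumption 4.6.** (PL inequality) For some $\mu>0$, $\|\nabla F(\mathbf x)\|^2\ge2\mu\Delta(\mathbf x)$.

As in [1], the learning rate satisfies $0<\gamma\le1/L$ and $\gamma\mu<1$. Hence $\rho_j$ and $\theta_j$ lie in $(0,1)$. Assumption 4.3 is stated in [1] for every batch, which allows us to fix one run and argue deterministically.

### 4.2 Loss Evolution at a Client

Once the excess loss is measured from the level $\nu$, the local recursion has no error term to accumulate.

**Lemma 4.1.** *Under the conditions of Section 4.1, $\Delta(\mathbf y_j)-\nu\le\rho_j\big(\Delta(\mathbf x_{\tau_j})-\nu\big)$.*

*Proof.* Assumptions 4.3 and 4.4 give $\|\mathbf g-\nabla F(\mathbf x)\|^2\le(\phi+\sigma)^2=2\mu\nu$. By smoothness with $\gamma L\le1$, and then the PL inequality,

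$$\begin{aligned}
\Delta(\mathbf x-\gamma\mathbf g)-\Delta(\mathbf x)&\le-\gamma\langle\nabla F(\mathbf x),\mathbf g\rangle+\tfrac\gamma2\|\mathbf g\|^2\\
&=\tfrac\gamma2\big(\|\mathbf g-\nabla F(\mathbf x)\|^2-\|\nabla F(\mathbf x)\|^2\big)\le-\gamma\mu\big(\Delta(\mathbf x)-\nu\big).
\end{aligned}$$

Thus $\Delta(\mathbf x-\gamma\mathbf g)-\nu\le(1-\gamma\mu)(\Delta(\mathbf x)-\nu)$. Since $1-\gamma\mu>0$, we can apply this $h_j$ times. ∎

### 4.3 Proof of the Loss Bound

**Theorem 4.2.** *Let Assumptions 4.1–4.6 hold, with $0<\gamma\le1/L$ and $\gamma\mu<1$. For every run of (1), every $k\ge0$, and every $Q_1$ with $\max_{j\le k}\theta_j\le Q_1<1$,*

$$\Delta(\mathbf x_{k+1})\le Q_1^{k+1}\Delta(\mathbf x_0)+\sum_{j=0}^kQ_1^{k-j}\Big[\alpha_j\Big(\frac{\rho_jG^2}{2}+\nu\Big)+\frac{q_j}{2}\Big],\tag{2}$$

*and consequently*

$$\Delta(\mathbf x_{k+1})\le Q_1^{k+1}\Delta(\mathbf x_0)+\Big(\frac{G^2Q_1}{2}+\alpha_{max}\nu\Big)\frac{1-Q_1^{k+1}}{1-Q_1}+\frac{k+1}{2}\max\{Q_1^kq_0,\ q_k\}.\tag{3}$$

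*Proof.* The convex function $F$ lies above its tangent plane at the stale model, so

$$\Delta(\mathbf x_{\tau_j})-\Delta(\mathbf x_j)\le\langle\nabla F(\mathbf x_{\tau_j}),\mathbf x_{\tau_j}-\mathbf x_j\rangle\le\tfrac12(G^2+d_j^2).\tag{4}$$

Convexity and Lemma 4.1 give the first line below. The second follows from (4) and $\alpha_j\rho_jd_j^2\le q_j$:

$$\begin{aligned}
\Delta(\mathbf x_{j+1})&\le(1-\alpha_j)\Delta(\mathbf x_j)+\alpha_j\big(\rho_j\Delta(\mathbf x_{\tau_j})+\nu\big)\\
&\le\theta_j\Delta(\mathbf x_j)+\alpha_j\Big(\frac{\rho_jG^2}{2}+\nu\Big)+\frac{q_j}{2}.
\end{aligned}$$

Since $\Delta\ge0$, we may replace $\theta_j$ by $Q_1$. Iterating over $j=0,\dots,k$ proves (2).

For (3), use $\alpha_j\rho_j\le\theta_j\le Q_1$ and $\alpha_j\le\alpha_{max}$ in (2), and sum the powers of $Q_1$. It remains to bound the $k+1$ terms $Q_1^{k-j}q_j$. Their logarithm, $(k-j)\ln Q_1+ae^{bj}+c$, is convex in $j$ because $a>0$. The largest term is therefore the first or the last. ∎

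## 5 Discussion

### 5.1 Comparison with the Original Result

With $D_0=\mathbb E\Delta(\mathbf x_0)$, Inequality (4) of [1] reads

$$\mathbb E\Delta(\mathbf x_{k+1})\le Q_1^{k+1}D_0+\Big(\frac{G^2Q_1}{2}+\frac{(\phi^2+\sigma^2)\alpha_{max}}{\mu}\Big)\frac{1-Q_1^{k+1}}{1-Q_1}+\frac{(k+1)(1+L)}{2}Q_2^ke^{a+c}.\tag{5}$$

Here $Q_1=\max_{j\le k}\theta_j$ and $Q_2=\max\{Q_1,e^{(\epsilon-a)/k}\}$, for a chosen $\epsilon\in[ae^{bk},a]$. For $k=0$, take $Q_2^k=1$. Since

$$\nu\le\frac{\phi^2+\sigma^2}{\mu},\qquad Q_2^ke^{a+c}=\max\{Q_1^kq_0,e^{\epsilon+c}\}\ge\max\{Q_1^kq_0,q_k\},$$

bound (3) is at least as strong as (5), term by term and for every admissible $\epsilon$. Likewise, Inequality (3) of [1] is our (2) with $\nu$ enlarged to $(\phi^2+\sigma^2)/\mu$ and $q_j$ enlarged to $(1+L)q_j$.

When the coefficients are deterministic, as [1] treats them, taking expectations gives both published statements. When they are random, they stay inside the expectation. Alternatively, (5) holds as written with $Q_1$ replaced by any deterministic upper bound smaller than $1$.

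TABLE 2: Steps of the original proof and their replacements.

| Stage | Proof in [1] | Section 4 |
|---|---|---|
| Randomness | Expectations throughout, with adaptive weights taken outside | One fixed run |
| Local training | Error split into two terms, then summed as a geometric series | Contraction of $\Delta-\nu$ |
| Stale model | Second use of smoothness, at the current model | Tangent plane at the stale model, which removes $L$ |
| Closed form | Parameters $\epsilon,r,Q_2$ and a progression whose domination of $q_j$ is asserted | A convex sequence is largest at an endpoint |

The descent estimate that remains is part of the statement itself. With one client, exact gradients, $\alpha_{max}=1$, $k=0$, and $c\to-\infty$, bound (5) asserts that $h_0$ steps of gradient descent leave an excess loss of at most $(1-\gamma\mu)^{h_0}(D_0+G^2/2)$.

Algorithm 2 of [1] also has a start-up phase with $\alpha_j=\alpha_{max}$, which the analysis there omits. Our proof of (2) covers this phase if $q_j$ is replaced by $\alpha_j\rho_jd_j^2$ at those steps.

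### 5.2 Role of the Model Space

If the assumptions are imposed on all of $\mathbb R^n$, then (5) is trivial. Assumptions 4.5 and 4.6 give $0\le\Delta\le G^2/(2\mu)$, and a bounded convex function on $\mathbb R^n$ is constant. This is the conflict noted in [8], [9].

Our proof does not use this degeneracy, and smaller model spaces give nonconstant examples. For $F(x)=\mu x^2/2$, any interval $[-s,s]$ with $s>0$ and $\mu s\ge\phi+\sigma$ is preserved by the updates, and $G=\mu s$ is valid on it.

For $\mathcal X=\mathbb R^n$, Assumption 4.5 can instead be dropped. Put $v_j=\max\{\Delta(\mathbf x_j)-\nu,0\}$. On any model space, convexity and Lemma 4.1, whose proof does not use Assumption 4.5, give

$$v_{j+1}\le(1-\alpha_j)v_j+\alpha_j\rho_jv_{\tau_j}.\tag{6}$$

By induction, $v_j\le v_0$. On $\mathbb R^n$, Assumption 4.1 with $\mathbf y=\mathbf x-\nabla F(\mathbf x)/L$ gives $\|\nabla F(\mathbf x)\|^2\le2L\Delta(\mathbf x)$. Inequality (4) needs a gradient bound only at global models. Under the other five assumptions, Theorem 4.2 therefore holds on $\mathbb R^n$ with $G^2=2L\max\{\Delta(\mathbf x_0),\nu\}$.

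### 5.3 Long-Run Loss

Since $q_k>e^c$, the last terms of (3) and (5) are at least $(k+1)e^c/2$. Both closed forms thus grow without bound, and neither shows convergence by itself. The factor $Q_2^k$ in (5) does not tend to zero, because $Q_2$ depends on $k$. The following supplement, proved in Appendix A, gives an asymptotic guarantee.

**Proposition 5.1.** *In the setting of Theorem 4.2, every run with $\sup_jh_j<\infty$ and $\tau_j\to\infty$ satisfies $\limsup_{k\to\infty}\Delta(\mathbf x_k)\le\nu$.*

Both extra conditions hold in an infinite run of the system in [1]. Local epochs are capped there, and each of the finitely many clients receives the newest global model after uploading.

## 6 Conclusion

Under the assumptions of [1], its loss bound follows from a contraction of the excess loss relative to the noise level, a tangent plane at the stale model, and an endpoint bound for a convex sequence. The argument holds for every run and gives a smaller staleness term. Like the original, it requires a convex loss, so it gives no guarantee for nonconvex neural network objectives.

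## Appendix A: Proof of Proposition 5.1

We first show that $\sum_j\alpha_j=\infty$. Every mini-batch gradient has norm at most $G+\phi+\sigma$, so

$$\|\mathbf y_j-\mathbf x_{\tau_j}\|\le R:=\gamma(G+\phi+\sigma)\sup_ih_i.$$

By (1), the numbers $M_j=\max_{i\le j}\|\mathbf x_i-\mathbf x_0\|$ satisfy $M_{j+1}\le M_j+\alpha_jR$. If $\sum_j\alpha_j$ were finite, the distances $d_j\le2M_j$ would be bounded. Since $q_j>e^c$ and $\rho_j<1$, rule (1) would then keep $\alpha_j$ bounded away from zero, a contradiction.

Now let $\ell=\limsup_jv_j\le v_0$. Fix $\eta>0$ and put $w=(1-\gamma\mu)(\ell+\eta)$. Because $\tau_j\to\infty$ and $\rho_j\le1-\gamma\mu$, there is an index $j_0$ with $\rho_jv_{\tau_j}\le w$ for all $j\ge j_0$. For these $j$, (6) gives

$$v_{j+1}-w\le(1-\alpha_j)(v_j-w).$$

The divergence of $\sum_j\alpha_j$ implies $\prod_{j\ge j_0}(1-\alpha_j)=0$, so $\ell\le w$. Letting $\eta\to0$ gives $\ell\le(1-\gamma\mu)\ell$, and hence $\ell=0$. ∎
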